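# The Price of Not Knowing the Best Control Strategy for Query-Subquery Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The query-subquery nets of Nguyen and Cao evaluate queries to Horn knowledge bases set-at-a-time and leave the order of operations to a control strategy. Which order delivers answers soonest depends on the data. For a fixed program, we determine how closely an evaluator can compete with an order chosen in hindsight. An order is a schedule of steps in which joins use all available answers. Its cost is the number of steps and distinct inferences, with no credit for subsumption. Write $\rho(C)=C^{1/(\log^*C\pm O(1))}$.

We show that at most $\log n$ data-independent schedules approximate all schedules of length $n$. Run with restarts, they produce within $C\rho(C)=C^{1+o(1)}$ operations the answers of every schedule whose $j$-fold repetition costs at most $jC$ for all $j$. This holds for all Horn knowledge bases. For a four-clause Datalog program, the factor $\rho(C)$ is optimal among all randomized algorithms that access the data through indexes.

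Without the assumption on repetitions, and for function-free knowledge bases, the worst-case price of matching a schedule of cost $C$ is $2^{\rho(C)}$ for right-linear programs and $2^{C^{1-\Theta(1/k)}}$ for programs with $k$ kinds of steps. No complexity-theoretic hypothesis is used.

## 1 Introduction

Nguyen and Cao [8] compile a positive logic program into a *query-subquery net* (QSQ-net). The nodes of the net store goals, subqueries and answers, and firing an edge processes a whole set of them at once. Their evaluation method, QSQN, is correct for every order of firing. They regard this freedom as its main advantage over magic sets with seminaive evaluation [2]. The freedom matters most when the goal is Boolean or only some answers are wanted.

**Example 1.1.** In [8, Example 1.1], a goal can be proved in two ways: along one path of length $n$ in a relation $r_1$, or along any of $n$ such paths in a relation $r_2$. Working only on $r_1$ costs $O(n)$. Breadth-first evaluation costs $\Theta(n^2)$, and so does depth-first evaluation if the first two clauses are exchanged. ◁

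The question left open is how to benefit from this freedom without knowing the right order. Suppose that *some* order produces an answer at cost $C$. At what cost can an evaluator find that answer?

Earlier analyses of firing orders count steps. Ramakrishnan, Srivastava and Sudarshan [10] compare rule orderings by the number of rule applications needed to reach the fixpoint. Bhatia, Khuller and Naor [3] construct universal sequences that contain every schedule of a given total weight. If only steps are counted, round-robin over $k$ operations is within a factor $k$ of every schedule. But one set-at-a-time step may produce arbitrarily many tuples, so these results do not bound the work.

Systems that face this problem use heuristics, such as the back-off scheduler described in [11]. Levin's universal search [7] is general, but its overhead is exponential in the description length of the schedule. We know of no earlier subexponential bound in terms of $C$ alone.

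We describe an order by a word $w$, called a *schedule*, over the $k$ steps of the net. Every filter memorizes its subqueries, and pending answers are delivered before a join. The *cost* of $w$ counts its steps and its distinct inferences, without credit for subsumption. Its *sustained cost* is $\sup_j \mathrm{cost}(w^j)/j$, the largest average cost per pass when $w$ is the body of a loop. The good schedule in Example 1.1 has sustained cost $O(n)$. For a fixed program, we prove the following.

- **Sustained cost $C$, any Horn knowledge base.** Running the net with restarts, under schedules fixed in advance, produces the answers of $w$ within $C\rho(C)$ operations (Corollary 3.4). For a four-clause Datalog program, every randomized algorithm needs $C\rho(C)$ index lookups (Theorem 4.5).
- **Cost $C$, function-free and right-linear.** Time $2^{\rho(C)}$ suffices, and the same four-clause program requires $2^{\rho(C)}$ lookups (Theorems 5.2 and 5.3). This is more than quasi-polynomial but less than $2^{C^\varepsilon}$ for every $\varepsilon>0$.
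- **Cost $C$, function-free.** Time $2^{O(C^{1-1/k}\log C)}$ suffices. For every $r$, a program with $O(r)$ steps requires $2^{\Omega(C^{r/(r+1)})}$ lookups (Theorems 6.2 and 6.3).

The first two upper bounds rest on a new approximation lemma for words. It implies that, for large $n$, every word $w$ of length at most $n$ is a subsequence of one of $\log n$ fixed words, which is in turn a subsequence of $w^{\rho(n)}$. The fixed word therefore does everything that $w$ does, and nothing that $n^{o(1)}$ repetitions of $w$ would not do.

Section 2 fixes the model. Section 3 presents the evaluator, and Section 4 proves that it is optimal. Sections 5 and 6 drop the assumption on repetitions. Section 7 concludes.

## 2 Preliminaries

### 2.1 Words and Subsequences

We write $u\sqsubseteq v$, and say that $u$ *embeds* in $v$, if $u$ is a subsequence of $v$. A *factor* is a contiguous subword. Note that $xu\sqsubseteq xv$ implies $u\sqsubseteq v$. For a finite set $A$ of words, $\pi(A)$ is the concatenation of its members in a fixed order.

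Logarithms are binary. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(i+1)=2^{\mathrm{tow}(i)}$, and let $\log^*n$ be the least $i$ with $\mathrm{tow}(i)\ge n$. For an integer $c$ and large $n$, put
$$\rho_c(n)=n^{1/(\log^*n+c)}.$$
Since $\rho_{c-1}(n)/\rho_c(n)\ge n^{1/(\log^*n+c)^2}$, for fixed $c$ and $s$ we have
$$\rho_c(n)(\log n)^s=o(\rho_{c-1}(n)).\tag{1}$$

### 2.2 Schedules for QSQ-Nets

We use the terminology of [8]. Fix a query $(P,q(\bar x))$, where $P$ has clauses $A_i\leftarrow B_{i,1},\dots,B_{i,n_i}$. The extensional instance $I$ is finite. Unless stated otherwise, $P$ and $I$ may contain variables and function symbols.

The net stores three kinds of *items*: input atoms, answer atoms, and subqueries at positions $(i,j)$. We view a subquery $(\bar t,\delta)$ at $(i,j)$ as the expression $(\bar t,(B_{i,j},\dots,B_{i,n_i})\delta)$. A subquery at $(i,n_i+1)$ means the answer $\bar t$ for the predicate of $A_i$. Variants are identified. An item *subsumes* its instances at the same node. The initial item $\xi_0$ is the input atom $q(\bar x)$.

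The alphabet $\Sigma$ of *steps* consists of:

- $\mathit{enter}_i$, which unifies input atoms with $A_i$ and yields subqueries at $(i,1)$;
- $\mathit{resolve}_{i,j}$, which resolves the first remaining body atom of subqueries at $(i,j)$ with extensional tuples or with answers, and yields subqueries at $(i,j+1)$;
- $\mathit{call}_{i,j}$, for intensional $B_{i,j}$, which turns that atom into an input atom.

Let $k=|\Sigma|$. A *schedule* is a nonempty word over $\Sigma$. A resolve step for an intensional atom is a *join*.

All filters are memorizing, so the net executes a step by firing one edge. For a join, it first fires the edge that brings pending answers to the filter. Inactive edges are skipped. If a term-depth bound is in force, conclusions that violate it are discarded as in [8].

An *inference* is one application of a step to particular premises. The premises are one item, two items, or an item and an extensional tuple. For a set $S$ of inferences and $e\in\Sigma$, let $S\cdot e$ consist of $S$ and all $e$-inferences whose item premises are $\xi_0$ or conclusions of $S$. Extend this notation to words and put $E(w)=\emptyset\cdot w$. Let $D(w)$ consist of $\xi_0$ and the conclusions of $E(w)$. The *answers of $w$* are the answers for $q$ in $D(w)$.

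**Lemma 2.1.**

1. *If $u\sqsubseteq v$, then $E(u)\subseteq E(v)$.*
2. *A net that executes $w$ performs only inferences from $E(w)$, each at most twice. It retrieves exactly the extensional tuples occurring in $E(w)$. At the end, every item of $D(w)$ is subsumed by a stored item.*

*Proof.* Each map $S\mapsto S\cdot e$ is monotone and satisfies $S\subseteq S\cdot e$. This gives part 1.

For part 2, use induction on $w$. Stored items belong to $D(w)$, so performed inferences belong to $E(w)$. Apart from the depth test, the net drops an item only in favour of one that subsumes it. Hence an item is stored at most once, and it is then marked as unprocessed. An inference is performed only when one of its item premises is processed, so at most twice.

By the end of a step $e$, every $e$-inference whose premises were stored at its start has been performed. For a join this holds because a subquery meets all existing answers when it is processed, and meets later answers after their delivery.

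Now take any $e$-inference in $E(we)$, and replace its item premises by stored items that subsume them. By the lifting property of resolution, we obtain an inference with the same extensional tuple, if any, and a conclusion at least as general. Generalization does not increase term-depth. This inference has been performed, which proves the remaining assertions. ◁

### 2.3 Costs and Evaluators

Define the *cost* and the *sustained cost* of $w$ by
$$\mathrm{cost}(w)=|w|+|E(w)|,\qquad \mathrm{cost}^*(w)=\sup_{j\ge1}\frac{\mathrm{cost}(w^j)}{j}.$$
By Lemma 2.1, the net executes $w$ with at most $2\,\mathrm{cost}(w)$ *operations*, meaning steps and inferences. It uses at least $\mathrm{cost}(w)$ operations if no derived item properly subsumes another. This is the case in all our lower bounds.

We also use the *access cost* $\mathrm{acc}(w)\le\mathrm{cost}(w)$, which is $|w|$ plus the number of distinct extensional tuples occurring in $E(w)$. By Lemma 2.1, this measure is exact even when the net benefits from subsumption. Both measures are monotone under $\sqsubseteq$.

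An *evaluator* is any algorithm that accesses $I$ by *lookups*. Each relation is stored as a list. A lookup takes an extensional atom and a number $j$. In unit time, it returns the $j$-th tuple that unifies with the atom, or reports that there is none. This provides scans and indexes on all combinations of arguments. An evaluator need not use a net, be goal-directed or work set-at-a-time.

An evaluator *matches* $w$ once it has output, for each answer of $w$, an answer that subsumes it. Our evaluators are deterministic and output only correct answers.

Our lower bounds concern Boolean goals and allow randomized evaluators that report a false goal with probability at most $1/3$. Such an evaluator *needs more than $T$ lookups* on an instance where the goal is true if it reports the goal within $T$ lookups with probability less than $2/3$.

## 3 Nested-Loop Schedules

Fix $\kappa$ with $\mathrm{tow}(\kappa)\ge\max\{16,4k\}$, and put $h_d=\mathrm{tow}(\kappa+d)$. For an integer $\lambda\ge1$, define
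$$\Gamma_0=\Sigma,\qquad \Gamma_{d+1}=\Sigma\cup\{\pi(A)^\lambda\mid\emptyset\ne A\subseteq\Gamma_d\}.$$
These words are loops nested to bounded depth, each running $\lambda$ times. They are bounded analogues of the starred expressions that describe subsequence-closed languages [1]. Let
$$\Gamma_d(w)=\{\tau\in\Gamma_d\mid\tau\sqsubseteq w\}.$$

The next lemma says that a word can be covered by few of the nested loops that it contains.

**Lemma 3.1.** *We have $|\Gamma_d|\le h_d/4$. Every word $w$ with $|w|\le\lambda^d$ is a concatenation of at most $\lambda h_d$ factors, each of which embeds in a member of $\Gamma_d(w)$.*

*Proof.* Both assertions are clear for $d=0$. Assume them for $d$, and write $h=h_d$ and $g=|\Gamma_d|$. Then
$$|\Gamma_{d+1}|\le k+2^g\le h/4+2^{h/4}\le 2^h/4.$$

Let $|w|\le\lambda^{d+1}$. We mark positions of $w$ in two ways.

- Mark each position whose index is a multiple of $\lambda^d$.
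- Consider each nonempty $A\subseteq\Gamma_d$ with $\pi(A)^\lambda\not\sqsubseteq w$. Starting from the left end of $w$, repeatedly cut off the shortest prefix in which every member of $A$ embeds, as long as one exists. Mark the last position of each segment cut off.

For each such $A$ there are fewer than $\lambda|A|$ segments. Otherwise we could embed $\pi(A)^\lambda$ in $w$, using one segment for each of its $\lambda|A|$ constituents. So there are at most $\lambda G$ marks, where $G=1+g2^g$.

Let $v$ be a maximal nonempty factor without marks, and put $A=\Gamma_d(v)$. This set contains the letters of $v$, so it is nonempty. We claim that
$$\pi(A)^\lambda\sqsubseteq w.\tag{2}$$
If not, then $A$ was used in the marking. Thus $v$ lies within a proper prefix of one of the segments for $A$, or within the remainder after the last segment. In both cases some member of $A$ does not embed in $v$, a contradiction.

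Since $|v|\le\lambda^d$, the induction hypothesis splits $v$ into at most $\lambda h$ factors, each embedding in $\pi(A)$. Group them $\lambda$ at a time. This splits $v$ into at most $h$ factors that embed in $\pi(A)^\lambda$, which belongs to $\Gamma_{d+1}(w)$ by (2).

Each marked letter also belongs to $\Gamma_{d+1}(w)$. The total number of factors is therefore at most
$$\lambda G+(\lambda G+1)h\le 3\lambda h\left(1+\tfrac h4\,2^{h/4}\right)\le\lambda2^h=\lambda h_{d+1},$$
where the last inequality uses $h\ge16$. ◁

Let $n_0$ be the least integer with $\log^*n_0\ge\kappa+4$. For $n\ge n_0$, the *parameters for $n$* are
$$d=\log^*n-\kappa-3,\qquad \lambda=\lceil n^{1/d}\rceil,\qquad J(n)=\lambda h_d^2.$$
Since $h_d=\mathrm{tow}(\log^*n-3)<\log\log n$, we have
$$J(n)\le2\,\rho_{-\kappa-3}(n)\,(\log\log n)^2.\tag{3}$$
With these parameters, put
$$\mathcal S_n=\{\pi(A)^{\lambda h_d}\mid\emptyset\ne A\subseteq\Gamma_d\}.$$

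**Theorem 3.2 (Approximation).** *For $n\ge n_0$, the set $\mathcal S_n$ has at most $\log n$ members. For every schedule $w$ with $|w|\le n$, some $\sigma\in\mathcal S_n$ satisfies*
$$w\sqsubseteq\sigma\sqsubseteq w^{J(n)}.$$

*Proof.* We have $|\mathcal S_n|\le2^{h_d}<\log n$. Take $A=\Gamma_d(w)$ and $\sigma=\pi(A)^{\lambda h_d}$. Lemma 3.1 gives $w\sqsubseteq\sigma$. The second embedding follows from $\pi(A)\sqsubseteq w^{|A|}$ and $|A|\le h_d$. ◁

For a constant $d$, the same proof gives a constant number of schedules, with $O(n^{1/d})$ in place of $J(n)$.

We combine the schedules by doubling a budget, as in [7].

**Algorithm 1.** For $t=1,2,\dots$, for each power of two $n$ with $n_0\le n\le2^t$, and for each $\sigma\in\mathcal S_n$:

1. Reset the net so that it holds only $\xi_0$.
2. Execute $\sigma$, stopping after $2^t$ operations, if necessary in the middle of a step.
3. Output the stored answers for $q$.

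The algorithm makes one lookup per extensional inference and one more per subquery processed at an extensional filter. Its number of lookups is thus at most proportional to its number of operations.

**Theorem 3.3.** *Consider any query and any extensional instance. Let $n\ge n_0$ be a power of two, let $w$ be a schedule with $|w|\le n$, and put $B=\max\{n,\mathrm{cost}(w^{J(n)})\}$. Algorithm 1 matches $w$ within $O(B\log^2B)$ operations.*

*The same holds with $\mathrm{acc}$ in place of $\mathrm{cost}$, if each execution is charged only for its steps and the distinct extensional tuples it retrieves.*

*Proof.* Take $\sigma$ from Theorem 3.2. By Lemma 2.1, every answer of $w$ is an answer of $\sigma$, and $\mathrm{cost}(\sigma)\le B$. At the first stage with $2^t\ge2B$, the net executes $\sigma$ completely and therefore matches $w$. Stage $t$ takes at most $t^22^t$ operations, and summing gives the bound. The proof for access cost is identical. ◁

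**Corollary 3.4.** *Let $c=\kappa+4$. For all sufficiently large $C$, Algorithm 1 matches every schedule of sustained cost at most $C$ within $C\rho_{-c}(C)$ operations. More generally, for fixed $\alpha$, it matches within $C^{1+o(1)}$ operations every $w$ such that $\mathrm{cost}(w^j)\le j^\alpha C$ for all $j$.*

*Proof.* In both cases $|w|\le C$. Take the power of two $n$ with $C\le n<2C$. By (3), $J(n)=O(\rho_{-\kappa-3}(C)(\log\log C)^2)$. In the first case $B\le2J(n)C$, and (1) absorbs the logarithmic factors. In the second case $B\le C^{1+o(1)}$. ◁

## 4 Optimality

A family of at least two words is *$D$-independent* if no member embeds in a concatenation of at most $D$ other members, repetitions allowed. We need large independent families of short binary words. The starting point is words that oscillate at different frequencies, an idea used by Bukh and Ma [4].

**Lemma 4.1.** *For every $D\ge1$, there are four $D$-independent words over $\{a,b\}$ of length at most $2(2D)^7$.*

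*Proof.* Let $R=2D$. For $1\le i\le4$, put $p_i=R^{8-2i}$ and $X_i=(a^{p_i}b^{p_i})^{R^i}$. Then $|X_i|=2R^{8-i}$.

For $j\ne i$, at most $R^{i-1}$ successive periods $a^{p_i}b^{p_i}$ embed in $X_j$. If $j<i$, each period spans its own factor $ab$ of $X_j$, and there are only $R^j$ such factors. If $j>i$, comparing lengths gives the bound $R^{2i-j}\le R^{i-1}$.

Suppose that $X_i$ embeds in a concatenation of at most $D$ other members. At most $D-1$ periods are split between members. Hence $R^i\le D-1+DR^{i-1}<R^i$, a contradiction. ◁

**Lemma 4.2.** *Let $X_1,\dots,X_s$ be $D$-independent, with $s\ge4$ even. Then the words*
$$Y_A=\Big(\prod_{i\in A}X_i\Big)^D,\qquad A\subseteq\{1,\dots,s\},\quad |A|=s/2,$$
*are $\lfloor2D/s\rfloor$-independent.*

*Proof.* Suppose $Y_A\sqsubseteq Y_{A_1}\cdots Y_{A_r}$, where $r\le2D/s$ and every $A_t\ne A$. At most $r-1$ of the $D$ periods of $Y_A$ are split between different factors.

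Fix $t$ and choose $i\in A\setminus A_t$. The word $Y_{A_t}$ consists of $Ds/2$ blocks $X_j$ with $j\ne i$. By independence, an embedded copy of $X_i$ spans more than $D$ blocks, so it crosses at least $D$ block boundaries. Successive copies cross different boundaries, and there are fewer than $Ds/2$ boundaries. Thus at most $s/2-1$ periods of $Y_A$ lie within $Y_{A_t}$.

Altogether $D\le r-1+r(s/2-1)<rs/2\le D$, a contradiction. ◁

**Lemma 4.3.** *For all sufficiently large $m$, there are $2m$ words over $\{a,b\}$ that are $m$-independent and have length at most $m^{\log^*m+8}$.*

*Proof.* Put $d=\log^*m$, $Q=2\lceil\log(2m)\rceil$ and $D_0=mQ^d$. Start with Lemma 4.1 for $D_0$ and perform $d$ rounds. In each round, keep only $Q$ members if there are more, and apply Lemma 4.2. The sizes remain even, because central binomial coefficients are even. In round $i$ we use $D=D_0/Q^{i-1}$ and obtain a $(D_0/Q^i)$-independent family. So the final family is $m$-independent.

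Once a family has at least $Q$ members, all later families have $\binom Q{Q/2}\ge2^{Q/2}\ge2m\ge Q$ members. Until then, the sizes are $s_0=4$, $s_1=6$, $s_2=20,\dots$, with $s_{i+1}\ge2^{s_i/2}$. By induction, $s_i\ge4\,\mathrm{tow}(i)$ for $i\ge2$. In either case the final family has at least $2m$ members.

Each round multiplies the maximal length by at most $D_0Q$. For large $m$, the final length is at most
$$2(2D_0)^7(D_0Q)^d=m^{d+7}Q^{O(d^2)}\le m^{d+8}.\qquad\triangleleft$$

All our lower bounds hide one tuple in the same way. Let $v_1,\dots,v_N$ be constants, not necessarily distinct, which we call *sites*. Take new constants $y_\nu,y'_\nu$ for $1\le\nu\le N$. Let $I_0$ be a ground instance with
$$I_0(\mathit{link})=\{(v_\nu,y_\nu)\mid1\le\nu\le N\},\qquad I_0(\mathit{target})=\{y'_\nu\mid1\le\nu\le N\}.$$
Obtain $I_\nu$ by replacing $(v_\nu,y_\nu)$ with $(v_\nu,y'_\nu)$ at the same place in the list. The next lemma is the usual sensitivity argument [9].

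**Lemma 4.4.** *Suppose that the goal is false on $I_0$ and true on $I_1,\dots,I_N$. For every $T<N/3$, every evaluator needs more than $T$ lookups on some $I_\nu$.*

*Proof.* A lookup distinguishes $I_0$ from at most one $I_\nu$. Indeed, only lookups on $\mathit{link}$ matter. If the second argument is a constant, it must be $y_\nu$ or $y'_\nu$. Otherwise the same list positions match in all the instances, and the returned tuple must be the $\nu$-th one.

Run the evaluator on $I_0$ and $I_\nu$ with the same random bits. The runs agree until a distinguishing lookup occurs. Averaged over $\nu$, the probability of reporting the goal on $I_\nu$ within $T$ lookups is thus at most $1/3+T/N<2/3$. ◁

Let $P_0$ be the following program, with goal $q$ and a constant $o$:
$$
\begin{aligned}
q&\leftarrow p(o)\\
p(x)&\leftarrow a(x,y),\,p(y)\\
p(x)&\leftarrow b(x,y),\,p(y)\\
p(x)&\leftarrow \mathit{link}(x,y),\,\mathit{target}(y).
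\end{aligned}
$$
In our instances, $a$ and $b$ are the labelled edges of a tree with root $o$. For a nonempty word $u$ over $\{a,b\}$, let $W(u)$ be this schedule:

1. Enter the first clause and call $p(o)$.
2. For each letter of $u$, enter the clause for that letter, resolve its extensional atom and call $p$.
3. Enter the last clause and resolve its two atoms.
4. Perform the joins of the two recursive clauses $|u|$ times in turn, and then the join of the first clause.

If $u$ labels the path from $o$ to $v_\nu$, then $W(u)$ proves $q$ on $I_\nu$.

The constants called by $W(u)^j$ form the set $Z_j$ of vertices whose path label embeds in $u^j$. Each vertex of $Z_j$, each edge into $Z_j$ and each link tuple leaving $Z_j$ accounts for $O(1)$ inferences. Hence
$$\mathrm{cost}(W(u)^j)=O\big(j|u|+|Z_j|+|\{\nu\mid v_\nu\in Z_j\}|\big).\tag{4}$$

For large $C$, put
$$m=\lfloor\rho_{10}(C)\rfloor,\qquad L=m^{\log^*m+8}.\tag{5}$$
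Since $\log^*m\le\log^*C$, we have $m^2L\le C$.

**Theorem 4.5 (Optimality).** *For all sufficiently large $C$ and every evaluator for $P_0$, there is a ground function-free instance on which a schedule of sustained cost at most $C$ proves $q$, but the evaluator needs more than $C\rho_{11}(C)$ lookups.*

*Proof.* Take $m$ of the words from Lemma 4.3, say $X_1,\dots,X_m$. From $o$, draw $m$ otherwise disjoint paths labelled with these words. Use the end of each path as a site $H$ times, where $H\ge mL$ is chosen below. Thus $N=mH$.

Suppose that $v_\nu$ is the end of path $i$, and consider $W(X_i)$ on $I_\nu$. For $j\le m$, independence shows that $Z_j$ contains the end of no other path. Then (4) gives cost $O(jL+mL+H)$. For $j>m$, it gives $O(jL+mL+mH)$. Both bounds are $O(jH)$. Hence $\mathrm{cost}^*(W(X_i))\le KH$ for an absolute constant $K$.

Take $H=\lfloor C/K\rfloor$, which is at least $mL$ for large $C$. By (1), $C\rho_{11}(C)<mH/3$. Apply Lemma 4.4. ◁

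## 5 Right-Linear Programs

We now assume only that a single execution of the schedule is cheap. A program is *right-linear* if intensional atoms occur in clause bodies only in the last position. Both $P_0$ and the program of Example 1.1 are right-linear.

**Lemma 5.1.** *Every word $u$ with $|u|\le\lambda^d$ has a factorization $u=u_1\cdots u_s$, with $s\le\lambda h_d^2$, for which there are $\tau_1,\dots,\tau_s\in\Gamma_d$ satisfying*
$$u_j\sqsubseteq\tau_j\sqsubseteq u_ju_{j+1}\cdots u_s\qquad(1\le j\le s).$$

*Proof.* Associate with each position of $u$ the set $\Gamma_d(z)$, where $z$ is the suffix starting there. These sets are nonempty and decrease from left to right. So the positions form at most $|\Gamma_d|\le h_d$ intervals on each of which the set is constant.

Let $v$ be the factor on one interval, and let $A$ be the associated set. Then $\Gamma_d(v)\subseteq A$. By Lemma 3.1, $v$ splits into at most $\lambda h_d$ nonempty factors, each embedding in some $\tau\in A$. Each factor starts within the interval, so its $\tau$ embeds in the suffix of $u$ that starts with that factor. ◁

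For an item $\xi$, define $E_\xi(\tau)$ like $E(\tau)$, but with $\xi$ as the initial item.

**Algorithm 2.** Given $C\ge n_0$, use the parameters for $n=C$. Set $Z=\{\xi_0\}$ and $I'=\emptyset$.

1. Perform $J(C)$ rounds. In each round, make one *trial* for every $\tau\in\Gamma_d$ and every $\xi$ that was in $Z$ when the round began:
   - Compute $E_\xi(\tau)$, giving up if more than $C$ distinct extensional tuples are retrieved.
   - If the trial is completed, add its conclusions to $Z$ and its extensional tuples to $I'$.
2. Evaluate the query on $I'$ by running QSQN to completion.

**Theorem 5.2.** *Fix a function-free right-linear query, and let $c=\kappa+4$. For all sufficiently large $C$ and every function-free instance, Algorithm 2 runs in time $2^{\rho_{-c}(C)}$. It matches every schedule $w$ with $\mathrm{acc}(w)\le C$, and hence every schedule of cost at most $C$.*

*Proof.* For a fixed query and without function symbols, QSQN is sound and complete and runs in polynomial time in the size of the instance [8, Sections 4 and 5]. For correctness, it therefore suffices to show that $I'$ contains every extensional tuple occurring in $E(w)$.

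By right-linearity, a join yields only answers. So every inference of $E(w)$ that uses an extensional tuple ends a chain of inferences starting at $\xi_0$, in which each inference has the previous conclusion as its only item premise. Choose for each premise the inference that first derived it. The steps of the chain then spell a word $u\sqsubseteq w$.

Factor $u$ by Lemma 5.1, and let $\xi_j$ be the item that the chain reaches after $u_1\cdots u_j$. Since $\xi_{j-1}\in D(u_1\cdots u_{j-1})$, we have
$$E_{\xi_{j-1}}(\tau_j)\subseteq E(u_1\cdots u_{j-1}\tau_j)\subseteq E(u)\subseteq E(w).$$
Thus the trial for $\xi_{j-1}$ and $\tau_j$ is not given up. As $u_j\sqsubseteq\tau_j$, it contains the part of the chain from $\xi_{j-1}$ to $\xi_j$. By induction, $\xi_j\in Z$ after round $j$. Since $s\le J(C)$, all extensional tuples of the chain enter $I'$.

It remains to bound the time. A trial involves $O(C)$ constants, and function-free items have bounded size. So it contains $C^{O(1)}$ inferences. Also, $|\tau|\le(\lambda h_d)^d\le C^2$ for large $C$. Each trial therefore takes polynomial time, and each round multiplies $|Z|$ by at most $C^{O(1)}$. The total time, including the final evaluation, is $C^{O(J(C))}$. By (1) and (3), this is at most $2^{\rho_{-c}(C)}$. ◁

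**Theorem 5.3.** *For all sufficiently large $C$ and every evaluator for $P_0$, there is a ground function-free instance on which a schedule of cost at most $C$ proves $q$, but the evaluator needs more than $2^{\rho_{11}(C)}$ lookups.*

*Proof.* Take $m$ and $L$ from (5). Index the words of Lemma 4.3 as $X_{i,\beta}$, with $1\le i\le m$ and $\beta\in\{0,1\}$. Start with a complete binary tree of depth $m$ rooted at $o$. Replace each edge from depth $i-1$ in direction $\beta$ by a separate path labelled $X_{i,\beta}$. The sites are the $2^m$ leaves.

For the leaf $\beta_1\cdots\beta_m$, let $u=X_{1,\beta_1}\cdots X_{m,\beta_m}$. Suppose that $W(u)$ calls the node $\beta_1\cdots\beta_{i-1}(1-\beta_i)$. Cancelling the common prefix gives
$$X_{i,1-\beta_i}\sqsubseteq X_{i,\beta_i}\cdots X_{m,\beta_m},$$
which contradicts independence.

So $Z_1$ lies within $2m$ subdivided edges and contains only one leaf. By (4), $\mathrm{cost}(W(u))=O(mL)$, which is at most $C$ for large $C$. By (1), $2^{\rho_{11}(C)}<2^m/3$. Apply Lemma 4.4. ◁

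## 6 Arbitrary Function-Free Programs

Trying all schedules of cost at most $C$ takes time $2^{O(C)}$. For every fixed program, the exponent can be lowered by a power of $C$. Call the sets $E(w)$ *states*.

The proof below combines two known devices. One is the factorization into shortest factors that contain all letters, used in [6] to count the classes of Simon's congruence. The other is the encoding of a connected set by its boundary, as in [5].

**Lemma 6.1.** *For fixed $k$, there are $2^{O(C^{1-1/k}\log C)}$ states of size at most $C$.*

*Proof.* We prove the following by induction on $j\ge1$. Let $S$ be a state, let $A\subseteq\Sigma$ have $j$ letters, and let $u\in A^*$ satisfy $|S\cdot u|\le C$. Put $\Delta=|S\cdot u|-|S|$. Then, given $S$ and $A$, the state $S\cdot u$ can be described by $O((\Delta+1)^{1-1/j})$ integers of magnitude $O(C)$. The lemma is the case $S=\emptyset$, $A=\Sigma$.

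If $j=1$, it suffices to give the number of steps before the state stops growing.

Let $j\ge2$. Write $u=u_1\cdots u_ru'$, where each $u_i$ is the shortest prefix of the remaining word that contains all letters of $A$, and $u'$ lacks a letter. Put $t=\lceil(\Delta+1)^{1/j}\rceil$. We first describe an intermediate state $S'=S\cdot u_1\cdots u_{i-1}$. If $r<t$, take $i=1$, so that $S'=S$. Otherwise, choose among the last $t$ factors a $u_i$ that adds at most $\Delta/t$ inferences.

In the latter case, consider the boundary
$$F=\bigcup_{e\in A}(S'\cdot e)\setminus S'.$$
As $u_i$ contains every letter of $A$, it adds all of $F$. Hence $|F|\le\Delta/t$.

To reconstruct $S'$, start from $S$. Repeatedly examine the first new inference, in a fixed order, whose step is in $A$, whose premises are available and which has not been examined before. Add it if it belongs to $S'$, and reject it otherwise. This process ends with $S'$. It examines at most $\Delta$ inferences and rejects only members of $F$. The serial numbers of the rejected inferences determine the whole process. Thus $S'$ is described by $O((\Delta+1)^{1-1/j})$ integers.

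Now cut the last letter off each of $u_i,\dots,u_r$. This splits the rest of $u$ into $s\le2t+1$ pieces, each over some $j-1$ letters. Let their increments be $\Delta_1,\dots,\Delta_s$. We specify their alphabets and describe their effects by the induction hypothesis. By concavity, the number of integers needed is of order
$$\sum_{l=1}^s(\Delta_l+1)^{1-\frac1{j-1}}\le s^{\frac1{j-1}}(\Delta+s)^{1-\frac1{j-1}}=O\big((\Delta+1)^{1-\frac1j}\big).$$
Alphabets and delimiters require $O(t)$ further integers, which is within the same bound. ◁

**Theorem 6.2.** *Fix a function-free query with $k$ steps. Given $C$ and a function-free instance, one can match all schedules of cost at most $C$ in time $2^{O(C^{1-1/k}\log C)}$. Within the same time, one can find a cheapest schedule for each of their answers.*

*Proof.* Search breadth-first through the states of size at most $C$, starting from $\emptyset$. A successor $S\cdot e$ can be computed, or found to be too large, in time $C^{O(1)}$. The search yields a shortest word for each state, and the cost of that word is its length plus the size of the state. Lemma 6.1 bounds the time. ◁

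For the lower bound, fix $r\ge1$ and let $\Lambda=\{a,b,g_0,\dots,g_{r-1}\}$ be a set of binary extensional predicates. Let $P_r$ be the following program, which has $O(r)$ steps:
$$
\begin{aligned}
q&\leftarrow\mathit{start}(z),\,p(z),\,\mathit{tree}(o)\\
p(x)&\leftarrow\ell(x,y),\,p(y)\qquad(\ell\in\Lambda)\\
p(x)&\leftarrow\mathit{end}(x)\\
\mathit{tree}(x)&\leftarrow\mathit{child}(x,z,y),\,p(z),\,\mathit{tree}(y)\\
\mathit{tree}(x)&\leftarrow\mathit{link}(x,y),\,\mathit{target}(y).
\end{aligned}
$$
A schedule will record a string in the answers for $p$, and these answers will guide the search through a tree.

**Theorem 6.3.** *Fix $r\ge1$. For all sufficiently large $C$ and every evaluator for $P_r$, there is a ground function-free instance on which a schedule of cost at most $C$ proves $q$, but the evaluator needs $2^{\Omega(C^{r/(r+1)})}$ lookups.*

*Proof.* Let $M\ge2$ and $m=M^r$. For $1\le i\le m$, let the word $K_i$ list those $g_j$ for which $M^j$ divides $i$, in increasing order of $j$. For $\beta\in\{a,b\}^m$, put
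$$u_\beta=\beta_1K_1\beta_2K_2\cdots\beta_mK_m.$$
We first construct short words that test a single letter $\beta_i$.

Write $i-1=\sum_{j<r}d_jM^j$ in base $M$, and put $U_i=g_{r-1}^{d_{r-1}}\cdots g_0^{d_0}$. In the leftmost embedding of $U_i$ in $u_\beta$, each letter $g_j$ advances the block index by $M^j$. So this embedding ends in $K_{i-1}$, or is empty if $i=1$.

Let $i_j$ be the least multiple of $M^j$ that is at least $i$. Thus $i_0=i$ and $i_r=m$. Let $n_j\le M$ be the number of multiples of $M^j$ in $[i_j,i_{j+1}]$, and put $V_i=g_0^{n_0}\cdots g_{r-1}^{n_{r-1}}$. Taking the letters $g_j$ from the blocks with those indices shows that $V_i\sqsubseteq K_i\cdots K_m$.

On the other hand, $V_i\not\sqsubseteq K_{i+1}\cdots K_m$. In such an embedding, the first $g_0$ would lie in a block beyond $i_0$. If the first $g_j$ lies beyond $i_j$, then the last $g_j$ lies beyond $i_{j+1}$, and so does the next letter of $V_i$. By induction, the last letter would lie beyond $i_r=m$, which is impossible.

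For $\gamma\in\{a,b\}$, the leftmost embedding of $U_i\gamma$ ends at $\beta_i$ if $\gamma=\beta_i$. Otherwise it ends after $K_i$ or does not exist. Therefore
$$U_i\gamma V_i\sqsubseteq u_\beta\quad\Longleftrightarrow\quad\gamma=\beta_i.\tag{6}$$
These test words have length at most $2rM$.

The instance contains $2m$ disjoint paths. Path $(i,\gamma)$ is labelled $U_i\gamma V_i$. Its first vertex $z_{i,\gamma}$ belongs to $\mathit{start}$, and its last vertex belongs to $\mathit{end}$. The instance also contains a complete binary tree of depth $m$ with root $o$, on separate constants. For each node $v$ at depth $i-1$ and each $\gamma\in\{a,b\}$, it has the fact $\mathit{child}(v,z_{i,\gamma},v\gamma)$. The sites are the $2^m$ leaves.

If the modified link tuple is at the leaf $\beta$, use the following schedule.

1. Enter the first clause, resolve $\mathit{start}$ and call $p$.
2. For each letter of $u_\beta$, enter its clause, resolve its extensional atom and call $p$.
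3. Enter and resolve the clause with $\mathit{end}$. Perform $2rM$ rounds of the joins in the clauses for $p$. By (6), $p(z_{i,\gamma})$ is now an answer exactly when $\gamma=\beta_i$.
4. Join $p(z)$ in the first clause and call $\mathit{tree}(o)$. Then, $m$ times, enter the recursive clause for $\mathit{tree}$, resolve $\mathit{child}$, join $p(z)$ and call $\mathit{tree}$. Only the nodes on the path to $\beta$ are called.
5. Enter the last clause and resolve its atoms. Return the answer to $q$ by $m+1$ joins.

For fixed $r$, this schedule has $O(m)$ steps. It makes $O(mM)$ inferences on the paths and $O(m)$ elsewhere, so its cost is $O(M^{r+1})$. Choose $M=\Theta(C^{1/(r+1)})$ so that the cost is at most $C$. Then $m=\Omega(C^{r/(r+1)})$, and Lemma 4.4 applies with $N=2^m$. ◁

## 7 Conclusions

We have measured how much of the flexibility of QSQ-nets can be exploited automatically. For a fixed program, every schedule that stays cheap under repetition can be matched at almost linear cost, and the optimal overhead is $C^{1/(\log^*C\pm O(1))}$. The upper bound uses only monotonicity. It therefore also applies to seminaive evaluation with arbitrary rule orders, taking the rules as steps.

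Without the assumption on repetitions, a well-chosen schedule can outperform every evaluator by more than any quasi-polynomial. This confirms in a strong form the view of [8] that breadth-first evaluation gives up real efficiency. It also shows that no other general method recovers all of it.

The results are asymptotic. The thresholds hidden in "sufficiently large" are of tower type, and Algorithm 1 is not proposed as a practical scheduler. It repeats work after restarts, so it gives up the property that each subquery is processed once. Savings from subsumption are accounted for only in the access-cost statements of Theorems 3.3 and 5.2. We have also not treated strategies that deliberately withhold available answers from a join.
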